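# A correlation inequality for rare variants in Gibbs-type species sampling models with nonnegative discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gibbs-type prior, the numbers of species observed with two given frequencies can be correlated with either sign. We ask whether the same is true of the numbers of rare species, which cumulate these counts up to a threshold. For every Gibbs-type prior with discount $\alpha\in[0,1)$, we prove that any two statistics of the sample frequencies that do not decrease when a species is split in two are nonnegatively correlated. This covers the numbers of rare species at all thresholds and the usual indexes of diversity. Among Gibbs-type priors giving at least two species almost surely, the property holds at every sample size if and only if $\alpha\ge0$. For $\alpha\in[0,1)$ we also prove a posterior version, for the new species jointly with one monotone statistic of the old species. It shows that the numbers of old and new rare species are positively dependent.

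*AMS subject classifications:* 60E15, 60G09, 62F15.

*Keywords:* Association; Bayesian nonparametric inference; Exchangeable random partition; FKG inequality; Gibbs-type prior; Index of diversity; Rare variant.

## 1. Introduction

A population with unknown species proportions $(\tilde p_i)_{i\ge1}$ can be described by a discrete random probability measure $\tilde P$ having these proportions as its masses. The Bayesian nonparametric model for a sample is then

$$X_i\mid\tilde P\overset{\text{iid}}{\sim}\tilde P,\qquad \tilde P\sim\Pi. \tag{1}$$

We denote by $K_n$ the number of species in $(X_1,\dots,X_n)$ and by $M_{l,n}$ the number of species with frequency $l$. The Gibbs-type priors of Gnedin and Pitman [13] are a standard choice for $\Pi$. They include the Dirichlet, two parameter Poisson–Dirichlet and normalized generalized Gamma processes. See Lijoi et al. [17] and De Blasi et al. [7] for their use in species sampling.

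Rare variants are the species with frequency at most a threshold $\tau$, and their number is $R_{\tau,n}=\sum_{l\le\tau}M_{l,n}$. Building on Favaro et al. [9], Cesari et al. [5] obtained the joint prior and posterior moments of the frequency counts under Gibbs-type priors; see also Cerquetti [4]. In the posterior analysis of [5], each count is the sum of a contribution from the old species, which appear in the initial sample, and one from the new species. That paper also studies correlations numerically under the two parameter Poisson–Dirichlet prior. It finds that the sign of $\mathrm{Corr}(M_{1,n},M_{l,n})$ depends on the sample size and on the parameters.

This raises the question of which correlations have a sign that does not depend on such details. Can the numbers of rare species at two thresholds be negatively correlated? Can the old and the new rare variants? The moment formulae give these covariances as differences of sums involving the weights of the prior, and do not reveal their sign.

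We show that both answers are negative for every Gibbs-type prior with discount $\alpha\in[0,1)$. The reason is a correlation inequality for all statistics that are monotone under splitting a species (Theorem 1). If the population has at least two species almost surely, $\alpha\ge0$ is also necessary for this inequality to hold at every sample size. For $\alpha\in[0,1)$, Theorem 2 gives a posterior inequality, which involves the new species and one monotone statistic of the old ones. It also gives a stochastic comparison between posteriors with the same discount.

The prior inequality for the Dirichlet process should be regarded as known. The Feller coupling (see Arratia et al. [1]) represents the frequencies as the gaps between successes in independent trials, so the inequality of Harris [15] applies. For a general Gibbs-type prior we also represent the frequencies as the gaps of a random set, and we verify the lattice condition of Fortuin, Kasteleyn and Ginibre [11]. One step uses log-convexity of the gap weights, as Burton and Waymire [3] did for renewal processes. The obstacle is that the weights $V_{n,k}$ of the prior need not be log-convex in $k$. We bound this defect uniformly over all priors with a given $\alpha\in[0,1)$. We then show that it is compensated when species are listed in the random order biased by frequency minus $\alpha$. This order was studied by Pitman and Yakubovich [21] in connection with GEM sampling.

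Other correlation inequalities for random partitions concern different orders. Fishburn et al. [10] proved that the labelled set of fixed points of a uniform permutation is associated; see also Burton and Dabrowski [2] and Kahn [16]. Our results concern unlabelled frequencies and do not contain theirs. Cohen and Sackrowitz [6] treated Schur-convex functions of a fixed number of i.i.d. log-concave variables given their sum, but $R_{\tau,n}$ is in general neither Schur-convex nor Schur-concave. For large samples, see the limit theorems of Maller and Shemehsavar [19]. We are not aware of an earlier association theorem for the splitting order that covers the Gibbs-type class, either a priori or a posteriori.

Section 2 contains the prior results and Section 3 the posterior results. Section 4 gives two applications. All theorems and corollaries are proved in the Appendix.

## 2. Gibbs-type exchangeable random partitions

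Write $(x)_{(n)}$ and $(x)_{[n]}$ for the rising and falling factorials. Under a Gibbs-type prior with discount $\alpha<1$, a given partition of $\{1,\dots,n\}$ into blocks of sizes $n_1,\dots,n_k$ has probability

$$V_{n,k}\prod_{i=1}^k(1-\alpha)_{(n_i-1)}. \tag{2}$$

Throughout, $\tilde P$ is almost surely discrete, and we exclude the trivial prior under which there is almost surely a single species. The two parameter Poisson–Dirichlet prior, with $\alpha\in[0,1)$ and $\theta>-\alpha$, has

$$V_{n,k}=\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)_{(n-1)}}. \tag{3}$$

We use the following description of all Gibbs-type priors, from Theorem 12 of [13] and Section 5 of Pitman [20].

- If $\alpha<0$, the population has a finite random number $W_\alpha$ of species. Given $W_\alpha$, the proportions are symmetric Dirichlet with parameter $-\alpha$.
- If $\alpha=0$, the array $V$ is a mixture of the single-species array, which vanishes for $k\ge2$, and of the arrays $\theta^k/(\theta)_{(n)}$, $\theta>0$.
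- If $\alpha\in(0,1)$, it is a mixture of the single-species array and of the arrays

$$V_{n,k}(z)=\frac{\alpha^kz^{-k\alpha}}{\Gamma(n-k\alpha)f_\alpha(z)}\int_0^1p^{\,n-k\alpha-1}f_\alpha((1-p)z)\,dp,\qquad z>0, \tag{4}$$

where $f_\alpha$ is the positive $\alpha$-stable density.

In particular, all $V_{n,k}$ with $1\le k\le n$ are positive when $\alpha\ge0$. For $\alpha=0$ and $\alpha\in(0,1)$ we denote by $W_\alpha$ the almost sure limit of $K_n/\log n$ and of $K_n/n^\alpha$, respectively.

Let $\Lambda_n$ be the integer partition of $n$ formed by the sample frequencies. We call a function $\phi$ on the partitions of $n$ *increasing* if its value does not decrease when a part $a+b$ is replaced by the two parts $a$ and $b$. A sampling index

$$D=\sum_{l=1}^nc(l)M_{l,n}$$

is increasing whenever $c(a+b)\le c(a)+c(b)$. Examples are:

- the number of rare species, $c(l)=\mathbb 1_{\{l\le\tau\}}$;
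- the number of individuals belonging to rare species, $c(l)=l\,\mathbb 1_{\{l\le\tau\}}$;
- the number of species, $c(l)=1$;
- the Shannon entropy, $c(l)=-(l/n)\log(l/n)$;
- the negative of the Simpson index, $c(l)=-l^2/n^2$.

A single count $M_{l,n}$ with $2\le l<n$ is not monotone.

**Theorem 1.** *Let $(X_i)_{i\ge1}$ be directed by a Gibbs-type prior with discount $\alpha$.*

*(i) If $\alpha\in[0,1)$, then for every $n\ge2$ and all nonconstant increasing functions $\phi,\psi$,*

$$\mathrm{Cov}\big(\phi(\Lambda_n),\psi(\Lambda_n)\big)>0.$$

*(ii) If $\alpha<0$ and the population has at least two species almost surely, then for every sufficiently large $n$ there are increasing $\phi,\psi$ for which this covariance is negative.*

Following Esary et al. [8], a random vector is *associated* if any two bounded coordinatewise nondecreasing functions of it have nonnegative covariance. By Theorem 1, any finite family of increasing statistics is associated when $\alpha\ge0$.

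**Corollary 1.** *Under a Gibbs-type prior with $\alpha\in[0,1)$, the following hold for $n\ge2$.*

*(i) For all $\tau,\tau'\in\{1,\dots,n\}$,*

$$\mathrm{Cov}(R_{\tau,n},R_{\tau',n})=\sum_{l\le\tau}\sum_{l'\le\tau'}\mathrm{Cov}(M_{l,n},M_{l',n})>0.$$

*Moreover, $R_{\tau,n}$ is positively correlated with the Shannon entropy and negatively correlated with the Simpson index.*

*(ii) $\mathrm{Cov}(M_{1,n},M_{2,n})\ge-\tfrac12\mathrm{Var}(M_{1,n})$, with equality if and only if $n=2$.*

*(iii) If $\eta_1,\dots,\eta_d$ are continuous nonincreasing functions on $[0,1]$, then the population vector $\big(W_\alpha,\sum_i\tilde p_i\eta_1(\tilde p_i),\dots,\sum_i\tilde p_i\eta_d(\tilde p_i)\big)$ is associated.*

Parts (i) and (ii) limit how negative the correlations displayed in [5] can be. The next two examples show the limits of Theorem 1.

**Example 1.** For $\alpha<0$, the numbers of rare species themselves can be negatively correlated. Take $\alpha=-1$, two species and $n=6$. The count of the first species is uniform on $\{0,\dots,6\}$. Hence $\mathbb E[R_{1,6}]=\mathbb E[R_{1,6}R_{4,6}]=2/7$ and $\mathbb E[R_{4,6}]=8/7$, so the covariance is $-2/49$.

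The assumption of at least two species in Theorem 1(ii) cannot be dropped. The prior of Gnedin [12] has $\alpha=-1$, gives probability $\gamma\in(0,1)$ to a single species, and has $V_{n,k}\propto(k-1)!\,(1-\gamma)_{(k-1)}(\gamma)_{(n-k)}$ for fixed $n$. List the frequencies in uniformly random order. Their partial sums below $n$ form a given set of $k-1$ points with probability $n!\,V_{n,k}/k!$. This is log-convex in $k$, so Lemma 1 of the Appendix shows that increasing statistics are nonnegatively correlated.

**Example 2.** Theorem 1 does not extend to labelled partitions, even for the Dirichlet process. For $n=4$, let $A$ be the event that the set partition refines one of $134|2$, $234|1$, $13|24$. Let $B$ be the event that it refines one of $123|4$, $124|3$, $14|23$. Both events are preserved by splitting blocks, and

$$\mathbb P[A]=\mathbb P[B]=\frac{\theta^4+5\theta^3+5\theta^2}{(\theta)_{(4)}},\qquad \mathbb P[A\cap B]=\frac{\theta^4+4\theta^3}{(\theta)_{(4)}}.$$

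Since $(\theta^2+5\theta+5)^2=(\theta+1)_{(4)}+1$, we get $\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]=-\theta^4/((\theta)_{(4)})^2<0$ for every $\theta>0$.

## 3. Posterior analysis of rare variants

Fix an initial sample of size $n\ge1$ containing $j$ species with frequencies $n_1,\dots,n_j$, and consider $m\ge1$ additional observations. In this section all probabilities are conditional on the initial sample.

Let $S_i$ be the number of additional observations of the $i$th old species. Let $\nu$ be the integer partition, possibly empty, formed by the frequencies of the new species, and let $L\le m$ be its total. The number of rare species in the enlarged sample is

$$R^{(n)}_{\tau,m}=O_{\le\tau}+N_{\le\tau},\qquad O_{\le\tau}=\sum_{i=1}^j\mathbb 1_{\{n_i+S_i\le\tau\}},$$

where $N_{\le\tau}$ is the number of parts of $\nu$ not exceeding $\tau$.

A function on the partitions with total at most $m$ is called *increasing* if it does not decrease when a part is split or a part is added. Thus each $N_{\le\tau}$ is an increasing function of $\nu$, and each $O_{\le\tau}$ is a coordinatewise nonincreasing function of $(S_1,\dots,S_j)$.

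**Theorem 2.** *Let $(X_i)_{i\ge1}$ be directed by a Gibbs-type prior with $\alpha\in[0,1)$. Let $H=h(S_1,\dots,S_j)$, where $h$ is real-valued and coordinatewise nonincreasing. Let $\Phi$ and $\Psi$ be increasing in their first argument and nondecreasing in their second.*

*(i) One has*

$$\mathrm{Cov}\big(\Phi(\nu,H),\Psi(\nu,H)\big)\ge0.$$

*(ii) Let $\mathbb E'$ refer to a second Gibbs-type prior with the same $\alpha$ and with weights $V'$. If $V'_{n+m,k}/V_{n+m,k}$ is nondecreasing for $j\le k\le j+m$, then*

$$\mathbb E'[\Phi(\nu,H)]\ge\mathbb E[\Phi(\nu,H)].$$

**Corollary 2.** *Under a Gibbs-type prior with $\alpha\in[0,1)$, the following hold for every initial sample and all $m,\tau\ge1$.*

*(i) The vector $(O_{\le\tau},N_{\le1},\dots,N_{\le m})$ is associated.*

*(ii) $\mathrm{Cov}(O_{\le\tau},N_{\le\tau})\ge0$, with strict inequality if and only if $n_i\le\tau<n_i+m$ for some $i$.*

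*(iii) If $O'$ and $N'$ are independent and have the laws of $O_{\le\tau}$ and $N_{\le\tau}$, then $\mathbb E[\chi(O'+N')]\le\mathbb E[\chi(R^{(n)}_{\tau,m})]$ for every convex $\chi$.*

*(iv) Under the two parameter Poisson–Dirichlet prior with $\alpha$ fixed, $R^{(n)}_{\tau,m}$ is stochastically nondecreasing in $\theta$.*

The condition in (ii) says exactly that $O_{\le\tau}$ is not constant. Thus the old and new rare variants are independent only in that trivial case. The restriction to one statistic of the old species is needed, as the next example shows.

**Example 3.** Take a Dirichlet prior, initial frequencies $(1,2)$ and $m=1$. The additional observation is new, of the first species or of the second species with probabilities proportional to $\theta$, $1$ and $2$. Therefore

$$\mathrm{Cov}(O_{\le1},O_{\le2})=-\frac{2}{(\theta+3)^2},\qquad \mathrm{Cov}(R^{(3)}_{1,1},R^{(3)}_{2,1})=\frac{6\theta-2}{(\theta+3)^2}.$$

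The second covariance is negative for $\theta<1/3$. So Theorem 1(i) does not hold a posteriori for the whole enlarged sample.

## 4. Illustrations

### 4.1. Old and new singletons

Consider the two parameter Poisson–Dirichlet prior, $\tau=1$, and an initial sample with $m_1$ singletons. The mixed factorial moments of order $(r,s)$ are obtained from the probability that the first $s$ additional observations are new and that the others avoid these $s$ species and $r$ given old singletons. For $r\le m_1$ and $s\le m$ this gives

$$\mathbb E\big[(O_{\le1})_{[r]}(N_{\le1})_{[s]}\big]=(m_1)_{[r]}(m)_{[s]}\prod_{i=0}^{s-1}(\theta+(j+i)\alpha)\;\frac{(\theta+n+s-(r+s)(1-\alpha))_{(m-s)}}{(\theta+n)_{(m)}}.$$

The tomato dataset analysed in [5] has $n=2586$, $j=1825$ and $m_1=1434$, with fitted values $\alpha=0.612$ and $\theta=741$. The correlation between old and new singletons is about $0.50$ for $m=1$ and about $0.29$ for $m=n$. Treating the two counts as independent would understate the posterior variance of their sum by about 33% and 18%, respectively. By Corollary 2(iii), independence never overstates this variance, for any threshold, any data and any Gibbs-type prior with $\alpha\ge0$.

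### 4.2. Credible bounds

For $\alpha\in[0,1)$, Corollary 2(i) gives

$$\mathbb P[N_{\le1}\le r_1,\dots,N_{\le\tau}\le r_\tau]\ge\prod_{l=1}^\tau\mathbb P[N_{\le l}\le r_l],$$

and the same holds for lower bounds. Marginal one-sided credible bounds for the new rare variants therefore yield simultaneous ones.

Corollary 2(iv) simplifies sensitivity analysis. If $\alpha$ is fixed and $\theta$ ranges over $[\theta_1,\theta_2]$, the posterior mean and every posterior quantile of $R^{(n)}_{\tau,m}$ lie between their values at $\theta_1$ and $\theta_2$. The same bounds hold under any hyperprior for $\theta$ on that interval, since the posterior is then a mixture over $\theta$.

## Appendix

We begin with three lemmas. A function of a set is called increasing if it is nondecreasing under inclusion. An increasing function $F$ *depends on* the point $x$ if $F(C\cup\{x\})>F(C)$ for some $C$.

**Lemma 1.** *Let $\mu$ be a strictly positive probability on the subsets of $\{1,\dots,m\}$ such that*

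$$\mu(C\cup\{x,y\})\,\mu(C)\ge\mu(C\cup\{x\})\,\mu(C\cup\{y\}) \tag{A.1}$$

*for all $C$ and all distinct $x,y\notin C$. Then $\mathrm{Cov}_\mu(F,G)\ge0$ for increasing $F,G$. The inequality is strict if $F$ and $G$ depend on a common point.*

**Proof.** The first assertion is the FKG inequality [11]. For strictly positive measures, (A.1) is equivalent to the full lattice condition; see Chapter 2 of Grimmett [14].

Suppose that $F$ and $G$ both depend on $x$. Let $\mu_0$ and $\mu_1$ be the laws of $C\setminus\{x\}$ given $x\notin C$ and given $x\in C$. Both satisfy (A.1), and $\mu_1/\mu_0$ is increasing by (A.1). The FKG inequality for $\mu_0$ gives

$$\mathbb E_{\mu_1}[F(C\cup\{x\})]\ge\mathbb E_{\mu_0}[F(C\cup\{x\})]>\mathbb E_{\mu_0}[F(C)],$$

and likewise for $G$. Now decompose the covariance by conditioning on $\mathbb 1_{\{x\in C\}}$. The conditional covariances are nonnegative, and the covariance of the conditional means is positive. □

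**Lemma 2.** *For a Gibbs-type prior with $\alpha\in[0,1)$, let $1\le k\le t-2$ and $q=t-(k+2)\alpha$. Then*

$$\frac{V_{t,k}V_{t,k+2}}{V_{t,k+1}^2}\ge\frac{q}{q+\alpha}. \tag{A.2}$$

**Proof.** Put $U_k=\Gamma(t-k\alpha)V_{t,k}$. We claim that $U_{k+1}^2\le U_kU_{k+2}$. For the single-species array the left side is zero. For the arrays $\theta^k/(\theta)_{(t)}$ equality holds. For the arrays (4), $U_k$ is the integral of $(\alpha(pz)^{-\alpha})^k$ against a positive measure in $p$ that does not depend on $k$, so the claim follows from the Cauchy–Schwarz inequality. By Cauchy–Schwarz again, the claim is preserved under mixtures.

It follows that

$$\frac{V_{t,k}V_{t,k+2}}{V_{t,k+1}^2}\ge\frac{\Gamma(q+\alpha)^2}{\Gamma(q)\Gamma(q+2\alpha)}=\frac{q}{q+\alpha}\cdot\frac{\Gamma(q+\alpha)\Gamma(q+\alpha+1)}{\Gamma(q+1)\Gamma(q+2\alpha)}.$$

The numbers $q+1$ and $q+2\alpha$ lie in $[q+\alpha,q+\alpha+1]$ and have the same sum as its endpoints. Since $\log\Gamma$ is convex, the last fraction is at least one. □

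The right side of (A.2) cannot be replaced by one when $\alpha>0$. Indeed, the integral in (4) is asymptotic to $1/z$ as $z\to\infty$. For these arrays the left side of (A.2) therefore tends to $\Gamma(q+\alpha)^2/(\Gamma(q)\Gamma(q+2\alpha))<1$.

For the third lemma we condition on an initial sample as in Section 3 and put $t=n+m$. If there are $k$ new species, we place them at random in positions $1,\dots,k$. The positions are filled from $k$ downwards. At each step a remaining species is chosen with probability proportional to its frequency minus $\alpha$. This is the order of [21], read backwards.

Let $s_1,\dots,s_k$ be the frequencies in this order, and put

$$c_0=0,\qquad c_i=s_1+\dots+s_i,\qquad \mathcal C=\{c_1,\dots,c_k\}\subseteq\{1,\dots,m\}.$$

Then $\nu$ consists of the gaps of $\{0\}\cup\mathcal C$, and $L=\max\mathcal C$, with $\max\emptyset=0$. Define

$$w(s)=\frac{(1-\alpha)_{(s)}}{s!},\qquad v(s)=\frac{(n-j\alpha)_{(s)}}{s!}.$$

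Finally, let $\mathbf Y(r)$ be the vector of colour counts in the first $r$ draws from a Pólya urn with initial weights $n_1-\alpha,\dots,n_j-\alpha$.

**Lemma 3.** *Let $\alpha\in[0,1)$. For $C=\{c_1<\dots<c_k\}\subseteq\{1,\dots,m\}$,*

$$\mathbb P[\mathcal C=C]=\frac{m!}{V_{n,j}}\;V_{t,j+k}\;\Big[v(m-c_k)\prod_{i=1}^kw(c_i-c_{i-1})\Big]\;\prod_{i=1}^k\frac1{c_i-i\alpha}. \tag{A.3}$$

*This law is strictly positive and satisfies (A.1). Given $\mathcal C$, the vector $(S_1,\dots,S_j)$ has the law of $\mathbf Y(m-L)$.*

**Proof.** Consider a given allocation of the additional observations, with $u_i$ of them in the $i$th old species and with new blocks of sizes $s_1,\dots,s_k$. By (2), its conditional probability is

$$\frac{V_{t,j+k}}{V_{n,j}}\prod_{i=1}^j(n_i-\alpha)_{(u_i)}\prod_{i=1}^k(1-\alpha)_{(s_i-1)}.$$

With the new blocks fixed, the first product gives the stated Pólya law. Its sum over all allocations to the old species is $(n-j\alpha)_{(m-L)}$, as in Lijoi et al. [18].

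There are $m!/((m-L)!\prod_is_i!)$ ways to choose an ordered list of new blocks with sizes $s_1,\dots,s_k$. Given these blocks, the random ordering produces that list with probability $\prod_i(s_i-\alpha)/(c_i-i\alpha)$. Multiplying the terms gives (A.3), which is positive.

Now fix $C$ with $k$ elements and points $x<y$ outside $C$. For a positive set function $F$, write

$$\rho(F)=\frac{F(C\cup\{x,y\})\,F(C)}{F(C\cup\{x\})\,F(C\cup\{y\})}.$$

Let $F_1$, $F_2$ and $F_3$ be the three nonconstant factors in (A.3): the weight $V$, the bracket, and the last product. We must show that $\rho(F_1)\rho(F_2)\rho(F_3)\ge1$. Put $q=t-(j+k+2)\alpha$.

*The first factor.* Since $j+k+2\le t$, Lemma 2 gives $\rho(F_1)\ge q/(q+\alpha)$.

*The second factor.* If a point of $C$ lies between $x$ and $y$, the two insertions affect different terms and $\rho(F_2)=1$.

Otherwise, let $a$ be the largest point of $\{0\}\cup C$ below $x$. Put

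$$\delta(s)=\frac{w(s+1)}{w(s)}=1-\frac{\alpha}{s+1},$$

which is nondecreasing because $\alpha\ge0$. If $C$ has a point above $y$, let $b$ be the least one. Then

$$\rho(F_2)=\frac{w(b-a)\,w(y-x)}{w(b-x)\,w(y-a)}=\prod_{r=0}^{x-a-1}\frac{\delta(b-x+r)}{\delta(y-x+r)}\ge1.$$

If $C$ has no point above $y$, we use $n-j\alpha\ge1-\alpha$, which gives $v(s+1)/v(s)\ge\delta(s)$. Then

$$\rho(F_2)=\frac{v(m-a)\,w(y-x)}{v(m-x)\,w(y-a)}\ge\prod_{r=0}^{x-a-1}\frac{\delta(m-x+r)}{\delta(y-x+r)}\ge1.$$

*The third factor.* A point $c$ of rank $r$ in its set contributes $1/(c-r\alpha)$ to $F_3$. The contributions of $x$ and of the points of $C$ below $y$ cancel in $\rho(F_3)$. A point $c>y$ of rank $r$ in $C$ contributes to $\rho(F_3)$ the factor

$$\frac{(c-(r+1)\alpha)^2}{(c-r\alpha)(c-(r+2)\alpha)}\ge1.$$

If $i$ points of $C$ lie below $y$, then $y$ itself contributes

$$\frac{y-(i+1)\alpha}{y-(i+2)\alpha}=1+\frac{\alpha}{y-(i+2)\alpha}.$$

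The denominator is positive because $y\ge i+2$. It is at most $q$, because $k-i\le m-y$ and so

$$q-\big(y-(i+2)\alpha\big)=(n-j\alpha)+(m-y)-(k-i)\alpha\ge0.$$

Hence $\rho(F_3)\ge(q+\alpha)/q$. The product of the three lower bounds is one, which proves (A.1). □

**Proof of Theorem 1.** (i) Apply Lemma 3 with the initial sample consisting of $X_1$ alone and with $m=n-1$. This conditioning does not change the law of the partition. The parts of $\Lambda_n$ are the gaps of $\{0\}\cup\mathcal C\cup\{n\}$, the last gap being the frequency of the species of $X_1$. Adding a point to $\mathcal C$ splits one gap. Thus $\phi(\Lambda_n)$ and $\psi(\Lambda_n)$ are increasing functions of $\mathcal C$.

We claim that both depend on the point $1$. Any partition with a part $a\ge2$ arises from a set whose first gap is $a$. If $\phi$ did not depend on the point $1$, replacing such a part by $1$ and $a-1$ would never change $\phi$. Repeating the operation leads from every partition to $(1,\dots,1)$, so $\phi$ would be constant. The same applies to $\psi$, and Lemma 1 gives the strict inequality.

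(ii) Let $\varkappa\ge2$ be the least value that $W_\alpha$ takes with positive probability, and fix $\xi\in(1/\varkappa,1)$. Let $\mathcal A$ consist of the partitions of $n$ that have fewer than $\varkappa$ parts, or exactly $\varkappa$ parts with the largest exceeding $\xi n$. Define $\mathcal B$ in the same way, with the largest part at most $\xi n$. Both sets are closed under merging parts, so $\phi=-\mathbb 1_{\mathcal A}$ and $\psi=-\mathbb 1_{\mathcal B}$ are increasing.

Almost surely, $K_n\to W_\alpha$ and the relative frequencies converge to the population proportions. Let $\pi\in(0,1)$ be the probability that the largest of $\varkappa$ symmetric Dirichlet proportions with parameter $-\alpha$ exceeds $\xi$. Then

$$\mathrm{Cov}(\phi(\Lambda_n),\psi(\Lambda_n))=\mathbb P[K_n<\varkappa]-\mathbb P[\Lambda_n\in\mathcal A]\,\mathbb P[\Lambda_n\in\mathcal B]\longrightarrow-\pi(1-\pi)\,\mathbb P[W_\alpha=\varkappa]^2<0.\qquad\square$$

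**Proof of Corollary 1.** The statistics in (i) are increasing, after changing the sign of the Simpson index. They take different values at $(n)$ and at $(1,\dots,1)$, so Theorem 1(i) applies.

For (ii), apply the theorem to $M_{1,n}$ and $M_{1,n}+2M_{2,n}$. For $n\ge2$, the latter is constant if and only if $n=2$.

For (iii), the weights $c(l)=(l/n)\eta_r(l/n)$ are subadditive. Hence the corresponding indexes and the normalized $K_n$ are associated. The relative frequencies converge to $(\tilde p_i)$ in $\ell^1$ almost surely, so this vector converges almost surely to the stated one. Association is preserved under convergence in distribution [8]. □

**Proof of Theorem 2.** Adding a point to $\mathcal C$ either splits a part of $\nu$ or adds a part, and it does not decrease $L$.

By Lemma 3, the law of $H$ given $\mathcal C$ is that of $h(\mathbf Y(m-L))$. Since $\mathbf Y(r)$ is coordinatewise nondecreasing in $r$, this law is stochastically nondecreasing in $L$. Its quantile function $Q(L,u)$ is therefore nondecreasing in both arguments. We may realize $H=Q(L,U)$, with $U$ uniform on $(0,1)$ and independent of $\mathcal C$. Then $\Phi(\nu,H)$ and $\Psi(\nu,H)$ are increasing in $\mathcal C$ and nondecreasing in $U$.

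Given $U$, their covariance is nonnegative by Lemmas 1 and 3. Their conditional means are nondecreasing functions of the real variable $U$, and so also have nonnegative covariance. This proves (i).

For (ii), the function $Q$ is the same under both priors. By (A.3), the density of the second law of $\mathcal C$ with respect to the first is proportional to $V'_{t,j+|\mathcal C|}/V_{t,j+|\mathcal C|}$. This density is increasing in $\mathcal C$ and has mean one. Apply Lemma 1 to it and to $\mathbb E[\Phi(\nu,H)\mid\mathcal C]$. □

**Proof of Corollary 2.** Part (i) and the weak inequality in (ii) follow from Theorem 2(i) with $H=O_{\le\tau}$.

If no $i$ satisfies $n_i\le\tau<n_i+m$, then $O_{\le\tau}$ is constant and the covariance vanishes. Otherwise, put $\zeta(L)=\mathbb E[O_{\le\tau}\mid\mathcal C]$. The function $\zeta$ is nondecreasing. Also $\zeta(m)>\zeta(0)$, because with positive probability all $m$ draws from the urn have colour $i$. Comparing $\emptyset$ with $\{m\}$ shows that $\zeta(L)$ depends on the point $m$. So does $N_{\le\tau}$, since adding $m$ to $\{1,\dots,m-1\}$ adds a singleton. Lemma 1 gives

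$$\mathrm{Cov}(O_{\le\tau},N_{\le\tau})=\mathrm{Cov}(\zeta(L),N_{\le\tau})>0.$$

For (iii) we use the standard argument for quadrant dependent pairs. Put $d(r)=\chi(r)-2\chi(r-1)+\chi(r-2)\ge0$. For nonnegative integers $x,y$,

$$\chi(x+y)=\chi(x)+\chi(y)-\chi(0)+\sum_{a=1}^x\sum_{b=1}^yd(a+b).$$

By (i), it follows that

$$\mathbb E[\chi(R^{(n)}_{\tau,m})]-\mathbb E[\chi(O'+N')]=\sum_{a,b\ge1}d(a+b)\,\mathrm{Cov}\big(\mathbb 1_{\{O_{\le\tau}\ge a\}},\mathbb 1_{\{N_{\le\tau}\ge b\}}\big)\ge0.$$

For (iv), let $\theta'>\theta$. By (3), the ratio of the weights is proportional to $\prod_{i=1}^{k-1}(\theta'+i\alpha)/(\theta+i\alpha)$, which increases with $k$. Apply Theorem 2(ii) to nondecreasing functions of $N_{\le\tau}+O_{\le\tau}$. □

## References

[1] R. Arratia, A.D. Barbour, S. Tavaré, Poisson process approximations for the Ewens sampling formula, Ann. Appl. Probab. 2 (1992) 519–535.

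[2] R.M. Burton, A.R. Dabrowski, Positive dependence of exchangeable sequences, Canad. J. Math. 44 (1992) 774–783.

[3] R.M. Burton, E. Waymire, A sufficient condition for association of a renewal process, Ann. Probab. 14 (1986) 1272–1276.

[4] A. Cerquetti, Marginals of multivariate Gibbs distributions with applications in Bayesian species sampling, Electron. J. Stat. 7 (2013) 697–716.

[5] O. Cesari, S. Favaro, B. Nipoti, Posterior analysis of rare variants in Gibbs-type species sampling models, J. Multivariate Anal. 131 (2014) 79–98.

[6] A. Cohen, H.B. Sackrowitz, Unbiasedness of tests for homogeneity, Ann. Statist. 15 (1987) 805–816.

[7] P. De Blasi, S. Favaro, A. Lijoi, R.H. Mena, I. Prünster, M. Ruggiero, Are Gibbs-type priors the most natural generalization of the Dirichlet process?, IEEE Trans. Pattern Anal. Mach. Intell. 37 (2015) 212–229.

[8] J.D. Esary, F. Proschan, D.W. Walkup, Association of random variables, with applications, Ann. Math. Statist. 38 (1967) 1466–1474.

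[9] S. Favaro, A. Lijoi, I. Prünster, Conditional formulae for Gibbs-type exchangeable random partitions, Ann. Appl. Probab. 23 (2013) 1721–1754.

[10] P.C. Fishburn, P.G. Doyle, L.A. Shepp, The match set of a random permutation has the FKG property, Ann. Probab. 16 (1988) 1194–1214.

[11] C.M. Fortuin, P.W. Kasteleyn, J. Ginibre, Correlation inequalities on some partially ordered sets, Comm. Math. Phys. 22 (1971) 89–103.

[12] A. Gnedin, A species sampling model with finitely many types, Electron. Commun. Probab. 15 (2010) 79–88.

[13] A. Gnedin, J. Pitman, Exchangeable Gibbs partitions and Stirling triangles, J. Math. Sci. 138 (2006) 5674–5685.

[14] G. Grimmett, The Random-Cluster Model, Springer, Berlin, 2006.

[15] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13–20.

[16] J. Kahn, A note on positive association, 2022. Preprint arXiv:2210.08653.

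[17] A. Lijoi, R.H. Mena, I. Prünster, Bayesian nonparametric estimation of the probability of discovering new species, Biometrika 94 (2007) 769–786.

[18] A. Lijoi, I. Prünster, S.G. Walker, Bayesian nonparametric estimators derived from conditional Gibbs structures, Ann. Appl. Probab. 18 (2008) 1519–1547.

[19] R.A. Maller, S. Shemehsavar, Limit theorems for the Pitman–Yor frequency spectrum, 2026. Preprint arXiv:2607.23401.

[20] J. Pitman, Poisson–Kingman partitions, in: D.R. Goldstein (Ed.), Science and Statistics: A Festschrift for Terry Speed, IMS Lecture Notes Monograph Series, vol. 40, 2003, pp. 1–34.

[21] J. Pitman, Y. Yakubovich, Ordered and size-biased frequencies in GEM and Gibbs' models for species sampling, Ann. Appl. Probab. 28 (2018) 1793–1820.
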